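\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,a4wide}
\usepackage[bookmarks=false]{hyperref}

\newcommand{\DD}{\mathcal D}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\fz}{f_{\mathbf z,\lambda}}
\newcommand{\fp}{f_\rho}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

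\title{The exact rate of $\ell^1$-regularization in nonlinear\\ statistical inverse learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast $\ell^1$-regularized least squares recovers a sparse sequence from random samples of its image under a nonlinear operator. The assumptions are those of Abhishake, Bubba, Helin and Ratti: a weighted bi-Lipschitz operator, a variational source condition with index $r$, and an effective dimension with exponent $b$. For sub-exponential noise, the worst-case $\ell^1$ error of the best-tuned estimator is $n^{-\alpha}$ up to a logarithmic factor, where
\[
\alpha=\min\Big\{\frac{r(1+b)}{1+2b-2br},\ \frac{r}{1-r}\cdot\frac{2+b-2b^2}{2(1+b-b^2)}\Big\}.
\]

The first entry is the minimax exponent. The second is smaller exactly when $b>1/\sqrt2$ and $r$ lies below an explicit threshold. In that range the estimator is not minimax optimal. We construct a single problem, with Gaussian noise and an operator arbitrarily close to a linear isometry, on which it loses a power of $n$ for all values of the regularization parameter at once.

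We also find the exact exponent for noise with $q\ge2$ moments, and the critical polynomial decay of the regularization parameter for consistency. Moments beyond the order $2(1+b-b^2)/b$ bring no gain. Under light-tailed noise the loss never occurs for linear operators, but it does occur for nonlinear ones with a Sobolev kernel and uniform design.
\end{abstract}

\section{Introduction}

In statistical inverse learning, an unknown $\fp$ is seen only through a forward operator $A$, at randomly drawn points, and in noise:
\begin{equation}\label{eq:obs}
y_i=A(\fp)(x_i)+\eps_i,\qquad i=1,\dots,n.
\end{equation}
When $\fp$ is a sequence with few significant entries, the standard reconstruction is
\begin{equation}\label{eq:est}
\fz\in\operatorname*{arg\,min}_{f\in\DD(A)}J_\la(f),\qquad
J_\la(f)=\frac1n\sum_{i=1}^n\norm{A(f)(x_i)-y_i}_\YY^2+\la\norm f_1 .
\end{equation}
Abhishake, Bubba, Helin and Ratti \cite{ABHR} analyze this estimator for nonlinear operators with values in a reproducing kernel Hilbert space (RKHS). They assume a variational source condition with index $r$ and an effective dimension with exponent $b$. They obtain the rate $n^{-r/(1+b-br)}$ in $\ell^1$ and assert that the estimator is minimax optimal. They leave heavy-tailed noise as an open direction.

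We ask what the true rate of \eqref{eq:est} is under these assumptions, and whether another estimator can beat it. There is good reason to expect optimality. The operator is assumed to be bi-Lipschitz from a weighted $\ell^2$ space to $L^2$, so the problem has the same $L^2$ geometry as a diagonal linear one. For deterministic noise and for white noise, such a condition leads to the same rates as in the linear case.

Under random design this expectation fails. The RKHS can contain functions that are tiny in $L^2$ and yet fit the noise at rarely visited design points. A ball of $\ell^1$ contains exponentially many well separated points, and a nonlinear operator can attach a different such function to each of them while hardly changing any $L^2$ distance. The minimizer of $J_\la$ then moves to a point whose function matches the noise. Preventing this requires a value of $\la$ that can be polynomially larger than the one that balances bias and variance.

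Our results are the following.
\begin{enumerate}[(i)]
\item We find the worst-case rate of \eqref{eq:est}, up to a logarithmic factor, for all $0<r<1/2$, all $0<b<1$ and noise with any number $q\ge2$ of moments (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The lower bound holds on one fixed problem, even if $\la$ is chosen with knowledge of $\fp$.
\item Under the noise assumption of \cite{ABHR}, the estimator fails to be minimax optimal if and only if
\begin{equation}\label{eq:region}
b>\frac1{\sqrt2}\qquad\text{and}\qquad r<\frac{b(2b^2-1)}{2(1-b^2+b^3)}
\end{equation}
(Corollary~\ref{cor:opt}). As $b\to1$ and $r\to0$, it attains only three quarters of the minimax exponent.
\item We find the critical exponent $\bar\theta$ such that $\la=n^{-\theta}$ always gives consistency for $0<\theta<\bar\theta$ and can fail to do so for $\theta>\bar\theta$ (Theorem~\ref{thm:cons} and Proposition~\ref{prop:incons}).
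\item We show that the estimator is optimal for linear operators and noise with four moments. For nonlinear operators it can be suboptimal even with a Sobolev kernel, uniform design and Gaussian noise (Section~\ref{sec:examples}).
\end{enumerate}

\subsection{Comparison with Existing Results}

\paragraph{Statistical Inverse Learning.}
Optimal rates for quadratic penalties in terms of the effective dimension are known for direct \cite{CDV}, linear \cite{BM} and nonlinear \cite{RBM} problems. The closest work is \cite{ABHR}, from which we take the framework and the basic variational inequality. Our upper bound is polynomially faster than theirs for all $r$ and $b$, even for noise with only a finite variance. Remark~\ref{rem:source} explains why the lower bound stated in \cite{ABHR} does not prevent this.

\paragraph{Sparsity Regularization with Deterministic or White Noise.}
The weighted bi-Lipschitz condition and its link with variational source conditions come from Hohage and Miller \cite{HM,MH}. They prove order-optimal rates for nonlinear operators under deterministic noise, and in \cite{HM} under white noise as well. Optimality of thresholding for linear inverse problems goes back to Donoho \cite{Donoho}; see also \cite{Loubes}. Suprema of white noise are determined by the $L^2$ metric, so the effect studied here has no counterpart in that model.

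\paragraph{Suboptimality of Least Squares.}
Least squares can lose a power of $n$ on classes whose entropy integral diverges \cite{BiMa,KRG}. In our setting, the image of an $\ell^1$ ball is bounded in an RKHS and has $L^2$ entropy $O(\epsilon^{-2b/(1+b)})$, so that integral converges. Closer in spirit is \cite{VZ}, where a bounded distribution with an ill-behaved multiplier process makes constrained linear least squares suboptimal in the dimension. Our example is well specified and has noise independent of the design, and its failure is caused by the nonlinearity.

\paragraph{Heavy-Tailed Noise.}
Han and Wellner \cite{HW} and Kuchibhotla and Patra \cite{KP} study how many moments least squares needs in order to behave as under Gaussian noise. Our chaining argument uses local envelopes, as in \cite{KP}. To reach the exact exponent we use the Hilbert space structure at every level of the chain, through the maximal inequality of Lemma~\ref{lem:max}. In the region \eqref{eq:region}, no number of moments restores the minimax rate.

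\paragraph{Summary Comparison.}
Table~\ref{tab} lists the exponents for the estimator \eqref{eq:est}. The symbols in its last row are defined in Section~\ref{ssec:exp}.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.6}
\centering\small
\caption{Exponents of the $\ell^1$ reconstruction error.}\label{tab}
\begin{tabular}{lllll}
\hline
Reference & Operator & Noise & Exponent & Sharp\\ \hline
\cite{ABHR} & nonlinear & sub-exponential & $\frac{r}{1+b-br}$ & no\\
Proposition~\ref{prop:linear} & linear & four moments & $\alpha_0=\frac{r(1+b)}{1+2b-2br}$ & yes\\
Corollary~\ref{cor:opt} & nonlinear & sub-exponential & $\min\big\{\alpha_0,\frac{r(2+b-2b^2)}{2(1-r)(1+b-b^2)}\big\}$ & yes\\
Theorems~\ref{thm:upper}, \ref{thm:lower} & nonlinear & $q\ge2$ moments & $\frac r{1-r}\,\vartheta(\min\{q,q_b,q_r\})$ & yes\\ \hline
\end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:setting} fixes the assumptions and the exponents. Sections~\ref{sec:cons} and~\ref{sec:upper} prove consistency and the upper rates. Section~\ref{sec:lower} contains the main construction and the lower bounds. Section~\ref{sec:examples} treats linear operators and Sobolev kernels, and Section~\ref{sec:disc} describes what remains open. The entropy and probability estimates are proved in the appendices.

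\paragraph{Notations.}
We write $\norm\cdot_1$ and $\norm\cdot_2$ for the norms of $\ell^1$ and $\ell^2$, and $f_I$ for the restriction of a sequence to $I\subset\NN$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. The symbol $\asymp$ means equality up to such constants. ``With high probability'' means with probability tending to one as $n\to\infty$.

\section{Problem Setting and Main Assumptions}\label{sec:setting}

\subsection{General Framework}

The pairs $(x_i,y_i)\in\XX\times\YY$ in \eqref{eq:obs} are independent with law $\rho$. Here $\XX\subset\RR^d$, the space $\YY$ is a separable Hilbert space, and $x_i$ has law $\mu$. We denote the norm of $L^2(\XX,\mu;\YY)$ by $\norm\cdot_\mu$, and put
\[
\norm g_n^2=\frac1n\sum_{i}\norm{g(x_i)}_\YY^2,\qquad \inner{\eps,g}_n=\frac1n\sum_i\inner{\eps_i,g(x_i)}_\YY .
\]
Let $\HH$ be a separable RKHS of $\YY$-valued functions with a measurable kernel, and let $K_x:\YY\to\HH$ be the adjoint of evaluation at $x$. The covariance operator $T_\mu=\int K_xK_x^*\,\mu(dx)$ satisfies $\inner{T_\mu g,g}_\HH=\norm g_\mu^2$.

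\begin{assumption}[Kernel and effective dimension]\label{a:K}
We have $\sup_x\norm{K_x}_{HS}\le\kappa$. For some $0<b<1$ and all $\gamma>0$,
\[
\mathcal N(\gamma):=\tr\big((T_\mu+\gamma I)^{-1}T_\mu\big)\le C_b\gamma^{-b}.
\]
\end{assumption}

\begin{assumption}[Forward operator]\label{a:A}
The domain $\DD(A)\subset\ell^1$ has nonempty interior. There are positive weights $w_j\to0$ such that, with $\norm f_w^2=\sum_jw_j^2f_j^2$, all $f,f'\in\DD(A)$ satisfy
\[
\norm{A(f)-A(f')}_\HH\le L_A\norm{f-f'}_1,\qquad
L^{-1}\norm{f-f'}_w\le\norm{A(f)-A(f')}_\mu\le L\norm{f-f'}_w .
\]
\end{assumption}

\begin{assumption}[Noise]\label{a:N}
We have $\fp\in\DD(A)$ and, for some $2\le q<\infty$, almost surely
\[
\EE[\eps_i\mid x_i]=0,\qquad \EE\big[\norm{\eps_i}_\YY^q\mid x_i\big]\le\sigma^q .
\]
\end{assumption}

\begin{assumption}[Variational source condition]\label{a:S}
We have $\norm\fp_1\le R$. For some $0<r<1/2$ and all $f\in\DD(A)$,
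\[
\norm{f-\fp}_1\le\norm f_1-\norm\fp_1+R\norm{A(f)-A(\fp)}_\mu^{2r}.
\]
\end{assumption}

These are the hypotheses of the optimality statement in \cite{ABHR}, with two relaxations. The Bernstein noise condition there implies Assumption~\ref{a:N} for every $q$, and we do not need a closed domain. The operators in our counterexamples are defined on all of $\ell^1$. They extend to bi-Lipschitz maps from the whole weighted space into $L^2$, so they also meet the closedness requirement of \cite{ABHR}.

We order the coordinates so that $w_j$ is nonincreasing. A \emph{problem} consists of a kernel, an operator and a law $\rho$. Worst-case rates refer to all problems with given constants, where $\kappa\ge1$, $L,L_A>1$, and $C_b$ is large enough to admit the kernel of Section~\ref{ssec:constr}. The upper bounds use only $J_\la(\fz)\le J_\la(\fp)$. In the counterexamples minimizers exist, and the lower bounds hold for each of them.

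\subsection{The Exponents}\label{ssec:exp}

Set
\[
t=\frac{1-2r}{1-r},\qquad \beta=\frac b{1+b},\qquad
q_b=\frac{2(1+b-b^2)}b,\qquad q_r=2\,\frac{2(1-t)+tb}{2(1-t)+t\beta}.
\]
We will use the relations
\begin{equation}\label{eq:ident}
1-t=\frac r{1-r},\qquad \frac1\beta=1+\frac1b,\qquad \beta(q_b-2)=2(1-b),\qquad 2<q_r\le2(1+b)<4 .
\end{equation}
The stochastic error will be described by the affine functions
\[
\varphi_0(\tau)=\frac12+\frac{1-\beta}2\,\tau,\qquad
\varphi_p(\tau)=1-\frac1p+\frac\beta2\Big(\frac{q_b}p-1\Big)\tau\quad(p\ge2).
\]
All of them have slope less than one. The equations $\varphi_0(t\theta)=\theta$ and $\varphi_p(t\theta)=\theta$ have the solutions
\[
\theta_0=\frac1{2-t(1-\beta)},\qquad \vartheta(p)=\frac{p-1}{p-\frac12t\beta(q_b-p)} .
\]
Direct computation shows that $\vartheta$ is strictly increasing, that $\vartheta(q_r)=\theta_0$, and that $\vartheta(q_b)=1-1/q_b$. Define
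\begin{equation}\label{eq:alpha}
p_*=\min\{q,q_b,q_r\},\qquad \theta_*=\vartheta(p_*),\qquad \alpha=(1-t)\theta_*,\qquad
\alpha_0=(1-t)\theta_0=\frac{r(1+b)}{1+2b-2br}.
\end{equation}
Since $\theta_*\le\theta_0<1$, we have
\begin{equation}\label{eq:fixed}
\varphi_{p_*}(t\theta_*)=\theta_*\le\varphi_0(t\theta_*).
\end{equation}
These formulas also make sense at $r=0$, where $t=1$. We write $\bar\theta$ for the value of $\theta_*$ there. Finally, let $\omega_n=\log n$ if $q=q_b$, and $\omega_n=1$ otherwise.

\section{Consistency}\label{sec:cons}

We first reduce the error to one stochastic and one deterministic quantity. Write $g_f=A(f)-A(\fp)$, and for $u>0$ put
\begin{align*}
W_u&=\sup\Big\{\frac{|\inner{\eps,g_f}_n|}{\norm{f-\fp}_1+u\norm{g_f}_\mu+1/n}:\ f\in\DD(A),\ \norm{f-\fp}_1\le n^3\Big\},\\
d(u)&=\sup_{f\in\DD(A)}\big\{\norm{f-\fp}_1+\norm\fp_1-\norm f_1-u\norm{g_f}_\mu\big\}.
\end{align*}
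Proposition~\ref{prop:noise} shows that, for $u^2=n^\tau$ with $0<\tau<1$,
\begin{equation}\label{eq:W}
\EE W_u\le C\big(n^{-\varphi_0(\tau)}+\omega_nn^{-\varphi_p(\tau)}\big)
\qquad\text{if }2\le p\le\min\{q,q_b\}\text{ and }p<4 .
\end{equation}

\begin{lemma}\label{lem:basic}
Let Assumptions~\ref{a:K}--\ref{a:N} hold. Let $u^2=n^\tau$ with $0<\tau<1$, let $\la\ge1/n$, and put $c_1=1/(6+6L_A)$. Outside an event of probability $o(1)$, the inequality $W_u\le c_1\la$ implies
\[
\norm{\fz-\fp}_1\le2\la u^2+2d(c_1u).
\]
\end{lemma}

\begin{proof}
Let $h=\fz-\fp$ and $g=g_{\fz}$. From $J_\la(\fz)\le J_\la(\fp)$ we get $\norm h_1\le\sum_i\norm{\eps_i}_\YY^2+2\norm\fp_1$, which is at most $n^3$ with high probability. By Lemma~\ref{lem:iso}, with high probability we also have
\[
u\norm g_\mu\le2u\norm g_n+L_A\norm h_1 .
\]
Expanding $J_\la(\fz)\le J_\la(\fp)$ and using the definitions of $W_u$ and $d$ gives
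\begin{align*}
\norm g_n^2+\la\norm h_1
&\le2\inner{\eps,g}_n+\la\big(c_1u\norm g_\mu+d(c_1u)\big)\\
&\le c_1\la\big(2\norm h_1+3u\norm g_\mu+2/n\big)+\la d(c_1u)\\
&\le\tfrac12\la\norm h_1+\la u\norm g_n+\la/(3n)+\la d(c_1u).
\end{align*}
The claim follows from $\la u\norm g_n\le\norm g_n^2+\la^2u^2/4$ and $1/n\le\la u^2$.
\end{proof}

No source condition is needed for the next result.

\begin{theorem}\label{thm:cons}
Let Assumptions~\ref{a:K}--\ref{a:N} hold, and let $\la=n^{-\theta}$ with $0<\theta<\bar\theta$. Then $\norm{\fz-\fp}_1\to0$ in probability.
\end{theorem}

\begin{proof}
The triangle inequality, applied in each coordinate, gives
\begin{equation}\label{eq:min}
\norm{f-\fp}_1+\norm\fp_1-\norm f_1\le2\Big(\sum_{j<N}w_j^{-2}\Big)^{1/2}\norm{f-\fp}_w+2\sum_{j\ge N}|(\fp)_j|
\end{equation}
for every $N\ge1$. Since $\norm{f-\fp}_w\le L\norm{g_f}_\mu$, it follows that $d(u)\to0$ as $u\to\infty$.

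Let $p$ be the value of $p_*$ at $r=0$. By \eqref{eq:fixed} and the bound on the slopes, $\varphi_0(\theta)$ and $\varphi_p(\theta)$ exceed $\theta$. Hence $\varphi_0(\tau)$ and $\varphi_p(\tau)$ exceed $\theta$ for some $\tau\in(0,\theta)$. For $u^2=n^\tau$ we have $\la u^2\to0$, and $\EE W_u=o(\la)$ by \eqref{eq:W}. Now apply Markov's inequality and Lemma~\ref{lem:basic}.
\end{proof}

For sub-exponential noise,
\[
\bar\theta=\min\Big\{\frac{1+b}{1+2b},\ \frac{2+b-2b^2}{2(1+b-b^2)}\Big\}>\frac12,
\]
and the two entries cross at $b=1/\sqrt2$. For comparison, \cite[Theorem~3.1]{ABHR} gives almost sure consistency for $\theta<1/2$, without spectral decay or the bi-Lipschitz condition.

\section{Upper Convergence Rates}\label{sec:upper}

The source condition makes the decay of $d(u)$ explicit, and this turns Lemma~\ref{lem:basic} into a rate.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a:K}--\ref{a:S} hold and let $0<\eta<1$. There are $C_0,C,n_0$, depending only on $\eta$ and the constants in the assumptions, such that for $n\ge n_0$ and $\la=C_0\,\omega_nn^{-\theta_*}$,
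\[
\norm{\fz-\fp}_1\le C\,\omega_nn^{-\alpha}
\]
with probability at least $1-\eta$.
\end{theorem}

\begin{proof}
Take $u^2=n^{t\theta_*}$. By \eqref{eq:fixed} and \eqref{eq:W}, we have $\EE W_u\le C\omega_nn^{-\theta_*}$. Thus $W_u\le c_1\la$ with probability at least $1-\eta/2$ if $C_0$ is large. Assumption~\ref{a:S} gives
\[
d(c_1u)\le\sup_{y\ge0}\,(Ry^{2r}-c_1uy)\le Cu^{-2r/(1-2r)}=Cn^{-\alpha},
\]
and $\la u^2=C_0\omega_nn^{-\alpha}$. Apply Lemma~\ref{lem:basic}, whose exceptional probability is uniform because $\norm\fp_1\le R$.
\end{proof}

\begin{remark}\label{rem:source}
We always have $\alpha\ge(1-t)\vartheta(2)=r/(1+b-2br)>r/(1+b-br)$. So the lower rate stated in \cite[Section~5]{ABHR} cannot hold over a class with fixed constants. The test vectors in the proof of \cite[Theorem~5.3]{ABHR} have $k_t$-norm of order $\varrho\,\ell_\epsilon^{1/t}$, in the notation used there. This quantity diverges as $\epsilon\to0$, so the vectors do not satisfy the source condition with a common constant.
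\end{remark}

To judge the rate $n^{-\alpha}$ we need a competitor. The following one is a standard median-of-means tournament in the style of Lugosi and Mendelson \cite{LM}.

\begin{proposition}\label{prop:tour}
Under Assumptions~\ref{a:K}--\ref{a:S}, there is an estimator $\tilde f$, depending on $A$, $w$ and the constants, such that $\norm{\tilde f-\fp}_1\le Cn^{-\alpha_0}$ with probability at least $1-\exp(-n^c)$ for large $n$.
\end{proposition}

\begin{proof}
Let $V$ be the set of elements of $\DD(A)$ that satisfy Assumption~\ref{a:S} in place of $\fp$. Adding the source conditions of $f,f'\in V$ yields
\begin{equation}\label{eq:stab}
\norm{f-f'}_1\le RL^{2r}\norm{f-f'}_w^{2r}.
\end{equation}
So a subset of $V$ of $w$-diameter at most $2\delta$ lies in an $\ell^1$ ball of radius $C\delta^{2r}$. By Lemma~\ref{lem:entropy} it splits into at most $\exp(C\delta^{-2\beta(1-2r)})$ sets of diameter at most $\delta$. Iterating from the bounded set $V$ and summing a geometric series, we get a $\delta$-net $F\subset V$ with $\log|F|\le C\delta^{-2\beta(1-2r)}$. Choose $\delta$ with $n\delta^2=\delta^{-2\beta(1-2r)}$, so that $\delta^{2r}=n^{-\alpha_0}$.

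Form $G\asymp n\delta^2$ disjoint groups of $\lfloor n/G\rfloor$ observations, with $G\ge16\log|F|$. Say that $f$ \emph{beats} $f'$ if it has a strictly smaller residual sum of squares on more than half of the groups. Let $\tilde f$ be an element of $F$ that beats all elements at $w$-distance at least $C_1\delta$ from it, if there is one, and any element of $F$ otherwise.

Pick $f^*\in F$ within $\delta$ of $\fp$, and let $f\in F$ satisfy $\Delta:=\norm{f-f^*}_w\ge C_1\delta$. The difference of the losses of $f$ and $f^*$ at one observation is
\[
\inner{(g_f-g_{f^*})(x),\,(g_f+g_{f^*})(x)-2\eps}_\YY .
\]
Its variance is at most $C\Delta^2$. Its mean is at least $L^{-2}(\Delta-\delta)^2-L^2\delta^2\ge\Delta^2/(2L^2)$ if $C_1$ is large. By Chebyshev's inequality, $f^*$ fails to win a given group with probability at most $CG/(n\Delta^2)\le1/4$, again for large $C_1$. By Hoeffding's inequality, $f^*$ beats all such $f$ with probability at least $1-|F|e^{-G/8}\ge1-e^{-G/16}$. Two elements cannot beat each other, so then $\norm{\tilde f-f^*}_w<C_1\delta$. Conclude with \eqref{eq:stab}.
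\end{proof}

\section{Lower Convergence Rates and Optimality}\label{sec:lower}

We now show that the exponents in Theorems~\ref{thm:cons} and~\ref{thm:upper} cannot be improved.

\subsection{Construction of the Problem}\label{ssec:constr}

The first lemma stores exponentially many functions in a Lipschitz map of $N$ coordinates. Each function is stored at two opposite points. This will cancel the first-order change of the residual.

\begin{lemma}\label{lem:plant}
Let $I\subset\NN$ have $N$ elements, let $\varrho>0$ and $f^\circ\in\ell^1$, and let $\GG\subset\HH$ have at most $e^{N/20}$ elements. There are a map $B:\ell^1\to\operatorname{span}\GG$ and vectors $v_g$, $g\in\GG$, supported on $I$ with entries $\pm\varrho/N$, with the following properties.
\begin{enumerate}[(i)]
\item If $\norm{(f-f^\circ)_I}_1\le\varrho/8$, then $B$ vanishes near $f$, and $B(f+v_g)=B(f-v_g)=g$ for all $g\in\GG$.
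\item For every seminorm $|\cdot|$ on $\HH$ and all $f,f'\in\ell^1$,
\[
|B(f)-B(f')|\le16\varrho^{-1}\max_{g\in\GG}|g|\;\norm{(f-f')_I}_1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The inner product of two independent random sign vectors of length $N$ exceeds $N/2$ in absolute value with probability at most $2e^{-N/8}$. By a union bound, we can choose the $v_g$ so that any two of the points $\pm v_g$ differ in at least $N/4$ coordinates. Their $\ell^1$ distances are then at least $\varrho/2$. With $\chi(y)=\min\{1,(2-8y)_+\}$, put
\[
B(f)=\sum_{g\in\GG}\sum_{\pm}\chi\big(\norm{(f-f^\circ)_I\pm v_g}_1/\varrho\big)\,g .
\]
The function $\chi$ is $8$-Lipschitz, equals $1$ on $[0,1/8]$, and vanishes on $[1/4,\infty)$. Hence at most one term is nonzero at each $f$, and both claims follow.
\end{proof}

The true solution will be
\begin{equation}\label{eq:truth}
f^\circ_j=c_0\,j^{-1-s},\qquad s=\frac{1-t}{t\beta}.
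\end{equation}
In statements about consistency we take $t=1$ and $f^\circ=0$ instead.

\begin{lemma}\label{lem:source}
Let Assumption~\ref{a:A} hold with $\DD(A)=\ell^1$ and $w_j^2\asymp j^{-1/b}$. If $c_0$ is small, every $\fp$ with $|(\fp)_j|\le f^\circ_j$ for all $j$ satisfies Assumption~\ref{a:S}.
\end{lemma}

\begin{proof}
Let $y=\norm{f-\fp}_w>0$. The right side of \eqref{eq:min} is at most $C(N^{1/(2\beta)}y+c_0N^{-s})$ for real $N\ge1$, and at most $Cc_0$ for $N=1$. Take $N^{s+1/(2\beta)}=\max\{1,c_0/y\}$. Since $s/(s+1/(2\beta))=2r$, the result is at most $Cc_0^{1-2r}y^{2r}$. Finally, $y\le L\norm{g_f}_\mu$ and $\norm\fp_1\le Cc_0$.
\end{proof}

\paragraph{Design and Kernel.}
Let $\XX=\NN\times\{0,1\}$, $\YY=\RR$ and $\HH=\ell^2(\XX)=\ell^2\oplus\ell^2$. Give each of the points $(j,0)$ and $(j,1)$ the mass $w_j^2$, where $w_j^2$ is proportional to $j^{-1/b}$ and $\sum_jw_j^2=1/2$. The eigenvalues of $T_\mu$ are the numbers $w_j^2$, each taken twice. Hence Assumption~\ref{a:K} holds with $\kappa=1$.

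\paragraph{Operator.}
For $k\ge10$ and $N=2^k$, put
\[
I_k=\NN\cap[N,2N),\qquad E_k=\NN\cap\big[N^{1+b},(2N)^{1+b}\big),\qquad m_k=\Big\lfloor\frac N{100k}\Big\rfloor\ge1 .
\]
The sets $E_k$ are disjoint. Fix a small $\zeta>0$ and radii $\varrho_k>0$, to be chosen later. Let $\GG_k$ consist of the functions supported on $m_k$ points of $E_k\times\{1\}$ that take the values $\pm\zeta\varrho_k/\sqrt{m_k}$ there. Then $|\GG_k|\le(8N^2)^{m_k}\le e^{N/20}$. Let $B_k$ be given by Lemma~\ref{lem:plant} for $I_k$, $\varrho_k$, $f^\circ$ and $\GG_k$, and define
\[
A(f)=(f,0)+\sum_{k\ge10}B_k(f),\qquad f\in\ell^1 .
\]
Every $g\in\GG_k$ has $\norm g_\HH=\zeta\varrho_k$ and $\norm g_\mu\le C\zeta\varrho_kN^{-1/(2\beta)}$. Also $\norm{h_{I_k}}_1\le CN^{1/(2\beta)}\norm{h_{I_k}}_w$ for every $h$. Therefore
\[
\norm{B_k(f)-B_k(f')}_\HH\le16\zeta\norm{(f-f')_{I_k}}_1,\qquad
\norm{B_k(f)-B_k(f')}_\mu\le C\zeta\norm{(f-f')_{I_k}}_w .
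\]
The series converges because $B_k(f^\circ)=0$. The terms of $A$ have disjoint supports, and $\norm{(f,0)}_\mu=\norm f_w$. So Assumption~\ref{a:A} holds with any prescribed $L,L_A>1$ once $\zeta$ is small. Note that the residual term of $J_\la$ is a continuous function of finitely many coordinates, so minimizers exist.

\paragraph{Data.}
Let $\fp=f^\circ$. The noise is independent of the design, symmetric and not identically zero, and it satisfies Assumption~\ref{a:N}.

\subsection{Lower Bounds for Every Regularization Parameter}

The next lemma describes three sources of error: bias, ordinary variance, and fitting the noise at rare points. Each conclusion holds with high probability, simultaneously for all indicated $\la$ and all minimizers.

\begin{lemma}\label{lem:three}
In the problem above, the following hold.
\begin{enumerate}[(a)]
\item Let $t<1$ and $n^{-1+c}\le\Lambda\le n^{-c}$. For some $k$ with $2^k\asymp\Lambda^{-t\beta}$ and all $\la\ge\Lambda$,
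\[
\norm{\fz-f^\circ}_1\ge c\min\{\varrho_k,\Lambda^{1-t}\}.
\]
\item Let $\varrho_k=1$ for all $k$. For all $\la\le cn^{-\theta_0}$, we have $\norm{\fz-f^\circ}_1\ge cn^{-(1-t)\theta_0}$.
\item Let $N=2^k\to\infty$ and $M>0$ depend on $n$, and put $\Lambda=\zeta\sqrt{m_k}\,M/n$. Suppose that
\begin{equation}\label{eq:cond}
n\,\PP(|\eps|\ge M)\ge cN^{q_b/2},\qquad \varrho_k\big(N^{-1/\beta}+n^{-1}\log n\big)=o(\Lambda).
\end{equation}
Then $\norm{\fz-f^\circ}_1>\varrho_k/8$ for all $\la\le\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\in\XX$, let $n_x$ be the number of observations at $x$, and let $\xi_x$ be the sum of their noise values. Given the design, the $\xi_x$ are independent and symmetric. With high probability,
\begin{equation}\label{eq:count}
n_x\le C\big(n\mu(x)+\log n\big)\qquad\text{for all }x\in\XX .
\end{equation}
Indeed, for $l=\lceil e^2n\mu(x)+3\log n\rceil$ we have $\PP(n_x\ge l)\le(en\mu(x)/l)^l\le e^2n^{-2}\mu(x)$, and we can sum over $x$.

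Write $h=\fz-f^\circ$, and abbreviate the point $(j,0)$ to $j$. Each part of the proof uses one block $I_k$, with $N=2^k$, and we may assume that $\norm{h_{I_k}}_1\le\varrho_k/8$. Then $B_k$ vanishes near $\fz$, so optimality in the coordinate $j\in I_k$ reads
\begin{equation}\label{eq:kkt}
\xi_j-n_jh_j\in\tfrac12n\la\;\partial|\cdot|\big((\fz)_j\big).
\end{equation}

\emph{(a)} We have $w_j^2f^\circ_j\asymp j^{-1/(t\beta)}$. Let $N$ be the smallest power of two above $C_1\Lambda^{-t\beta}$, with $C_1$ large. Then \eqref{eq:count} gives $n_jf^\circ_j<n\Lambda/2$ on $I_k$. With high probability, $\xi_j\le0$ for at least a third of the $j\in I_k$. For these $j$, \eqref{eq:kkt} excludes $(\fz)_j>0$, so $|h_j|\ge f^\circ_j$. Hence $\norm h_1\ge cN^{-s}\ge c\Lambda^{1-t}$.

\emph{(b)} Take $N\asymp n^{t\beta\theta_0}$. Then $nw_j^2\asymp n^{2-2\theta_0}$ on $I_k$. By Chernoff's bound, $n_j\asymp n^{2-2\theta_0}$ for all $j\in I_k$ with high probability. By the central limit theorem, each event $|\xi_j|\ge c_2n^{1-\theta_0}$ then has conditional probability at least $1/2$, for a small constant $c_2$. So at least a third of these events occur, with high probability. For $\la\le c_2n^{-\theta_0}$, \eqref{eq:kkt} gives $|h_j|\ge cn^{\theta_0-1}$ at the corresponding indices. It remains to note that $Nn^{\theta_0-1}\asymp n^{-(1-t)\theta_0}$.

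\emph{(c)} Call a point of $E_k\times\{1\}$ \emph{marked} if it receives an observation with $|\eps_i|\ge M$. There are at least $cN^{1+b}$ points, each of mass $\asymp N^{-1/\beta}$. By \eqref{eq:cond}, each is marked with probability at least $cN^{q_b/2-1/\beta}=cN^{-b}$. These events are pairwise negatively correlated. By Chebyshev's inequality, at least $cN$ points are marked with high probability.

Now condition on the design and on all $|\eps_i|$. A marked point $x$ has $|\xi_x|\ge M$ with probability at least $1/2$, as one sees by flipping the sign of its largest noise value. These events are independent, and $m_k=o(N)$. So with high probability there are $m_k$ points with $|\xi_x|\ge M$. Let $g\in\GG_k$ be supported on them and have the signs of the $\xi_x$. Then $\inner{\eps,g}_n\ge\Lambda\varrho_k$.

Compare $\fz$ with $f^\pm=\fz\pm v_g$. By Lemma~\ref{lem:plant},
\[
A(f^\pm)=A(\fz)\pm(v_g,0)+g .
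\]
Both $A(\fz)$ and $A(f^\circ)$ vanish on the support of $g$. Averaging over the two signs and using \eqref{eq:count}, we obtain
\begin{align*}
\frac{J_\la(f^+)+J_\la(f^-)}2-J_\la(\fz)
&\le\la\varrho_k+\norm{(v_g,0)}_n^2+\norm g_n^2-2\inner{\eps,g}_n\\
&\le\varrho_k\Big(\la+C\varrho_k\big(N^{-1/\beta}+n^{-1}\log n\big)-2\Lambda\Big).
\end{align*}
For $\la\le\Lambda$ and large $n$ this is negative, which contradicts minimality. Hence $\norm{h_{I_k}}_1>\varrho_k/8$.
\end{proof}

For heavy tails we use symmetric noise with
\begin{equation}\label{eq:heavy}
\PP(|\eps|\ge\sigma_0y)=y^{-q}(1+\log y)^{-2},\qquad y\ge1 .
\end{equation}
It satisfies Assumption~\ref{a:N} if $\sigma_0$ is small. Let $N\asymp n^{\tau\beta}$ with $0<\tau<1$. Then $nN^{-q_b/2}$ grows polynomially, because $\beta q_b/2=1+\beta-b<1$. The choice $M=\sigma_0(nN^{-q_b/2})^{1/q}/\log n$ satisfies the first condition in \eqref{eq:cond} and gives
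\begin{equation}\label{eq:Lheavy}
\Lambda\asymp n^{-\varphi_q(\tau)}(\log n)^{-3/2}.
\end{equation}
We can now prove the main lower bound.

\begin{theorem}\label{thm:lower}
Let $0<r<1/2$, $0<b<1$, $q\ge2$, $L,L_A>1$ and $R,\sigma>0$. There is a problem satisfying Assumptions~\ref{a:K}--\ref{a:S}, and not depending on $n$, such that with high probability
\[
\inf_{\la>0}\norm{\fz-\fp}_1\ge c\,n^{-\alpha}(\log n)^{-4}.
\]
If $q\ge\min\{q_b,q_r\}$, the noise can be taken Gaussian, or two-valued, and independent of the design.
\end{theorem}

\begin{proof}
Assumption~\ref{a:S} holds by Lemma~\ref{lem:source}. We distinguish cases according to the value of $p_*$ and apply Lemma~\ref{lem:three}. In the first two cases, any noise allowed in Section~\ref{ssec:constr} will do.

\emph{Case $p_*=q_r$.} Here $\theta_*=\theta_0$. Take $\varrho_k=1$. Apply part (b) for $\la\le cn^{-\theta_0}$ and part (a) for larger $\la$.

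\emph{Case $p_*=q_b$.} Here $\theta_*=1-1/q_b$. Take $\varrho_k=1$, $N\asymp n^{2/q_b}$, and a constant $M$ with $\PP(|\eps|\ge M)>0$. Then $\Lambda\asymp n^{-\theta_*}(\log n)^{-1/2}$. Since $\beta q_b<2$, we have $N^{-1/\beta}=o(1/n)$, so \eqref{eq:cond} holds. By part (c), the error exceeds $1/8$ for $\la\le\Lambda$. By part (a), it is at least $c\Lambda^{1-t}$ for $\la\ge\Lambda$.

\emph{Case $p_*=q<\min\{q_b,q_r\}$.} Take the noise \eqref{eq:heavy}, the radii $\varrho_k=2^{-ks}k^{-2}$, and $N\asymp n^{t\theta_*\beta}$. By \eqref{eq:fixed} and \eqref{eq:Lheavy},
\[
\Lambda\asymp n^{-\theta_*}(\log n)^{-3/2},\qquad \varrho_k\asymp n^{-\alpha}(\log n)^{-2},\qquad N^{-1/\beta}\asymp n^{-t\theta_*}.
\]
Thus \eqref{eq:cond} holds, and part (c) gives the claim for $\la\le\Lambda$. For $\la\ge\Lambda$, part (a) gives an error of at least $c\Lambda^{1-t}(\log n)^{-2}\ge cn^{-\alpha}(\log n)^{-4}$.
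\end{proof}

The same construction shows that the range in Theorem~\ref{thm:cons} is sharp.

\begin{proposition}\label{prop:incons}
There is a problem satisfying Assumptions~\ref{a:K}--\ref{a:N}, with $\fp=0$, such that for every $\theta>\bar\theta$ and $\la=n^{-\theta}$ we have $\norm{\fz}_1\ge c$ with high probability.
\end{proposition}

\begin{proof}
Take $t=1$, $f^\circ=0$ and $\varrho_k=1$. In the first two cases of the preceding proof, parts (b) and (c) of Lemma~\ref{lem:three} already give the claim. In the third case, use the noise \eqref{eq:heavy} and $N\asymp n^{\tau\beta}$ with $\bar\theta<\tau<\min\{\theta,1\}$. Then $\varphi_q(\tau)<\tau$. By \eqref{eq:Lheavy}, the quantities $\la$, $N^{-1/\beta}$ and $n^{-1}\log n$ are all $o(\Lambda)$, so part (c) applies.
\end{proof}

\subsection{Optimality of the Estimator}

\begin{corollary}\label{cor:opt}
The minimax exponent under Assumptions~\ref{a:K}--\ref{a:S} is $\alpha_0$, and the worst-case exponent of the best-tuned estimator \eqref{eq:est} is $\alpha$. They agree if and only if $\min\{q,q_b\}\ge q_r$. For sub-exponential, Gaussian or bounded noise,
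\[
\alpha=\min\Big\{\alpha_0,\ \frac r{1-r}\Big(1-\frac1{q_b}\Big)\Big\},
\]
and $\alpha<\alpha_0$ if and only if \eqref{eq:region} holds.
\end{corollary}

\begin{proof}
The exponent $\alpha_0$ is attained by Proposition~\ref{prop:tour}. The usual hypercube argument shows that no estimator improves on it. Use the design of Section~\ref{ssec:constr}, the operator $A(f)=(f,0)$, and Gaussian noise. Consider the vectors with entries $\pm f^\circ_j$ on $I_k$ and zero elsewhere, where $N=2^k\asymp n^{t\beta\theta_0}$. They satisfy Assumption~\ref{a:S} by Lemma~\ref{lem:source}. Changing the sign at $j$ gives a Kullback--Leibler divergence of at most $Cnw_j^2(f_j^\circ)^2\le C$. By Assouad's lemma \cite[Theorem~2.12]{Tsy}, every estimator gets at least $cN$ signs wrong in expectation, for one of these vectors. There are only $N$ signs, so with probability bounded away from zero its error is at least $cN^{-s}\asymp n^{-\alpha_0}$.

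The statements about $\alpha$ follow from Theorems~\ref{thm:upper} and~\ref{thm:lower} and the monotonicity of $\vartheta$. Finally, $1-1/q_b<\theta_0$ is equivalent to
\[
t>\frac{2(1+b)(1-b^2)}{2+b-2b^2}.
\]
Substituting $r=(1-t)/(2-t)$ gives \eqref{eq:region}.
\end{proof}

\section{Examples}\label{sec:examples}

The counterexample uses a nonlinear operator and an atomic design. We show that, for light-tailed noise, a loss requires the first feature but not the second.

\subsection{Linear Operators}

\begin{proposition}\label{prop:linear}
Let Assumptions~\ref{a:K}--\ref{a:N} hold with $q\ge4$ and $A$ linear on $\ell^1$. If $u^2=n^\tau$ with $0<\tau\le1/(1+\beta)$, then
\begin{equation}\label{eq:linear}
\sup_{h\ne0}\frac{|\inner{\eps,Ah}_n|}{\norm h_1+u\norm{Ah}_\mu}=O_{\PP}\big(n^{-\varphi_0(\tau)}\big).
\end{equation}
Under Assumption~\ref{a:S}, Theorem~\ref{thm:upper} therefore holds with $\theta_0,\alpha_0,1$ in place of $\theta_*,\alpha,\omega_n$.
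\end{proposition}

\begin{proof}
Put $\nu=n^{-\varphi_0(\tau)}$ and $N=u^{2\beta}$. Then $n\nu^2=N^{-1/b}$, $n\nu\ge N$ and $\nu^2u^2=N/n$. The variables $Z_j=\inner{\eps,Ae_j}_n$ satisfy
\[
\EE Z_j^2\le Cw_j^2/n,\qquad \EE Z_j^4\le C\big(w_j^4/n^2+w_j^2/n^3\big),
\]
and $w_j^2\le Cj^{-1/b}$ by Lemma~\ref{lem:entropy}. By the Cauchy--Schwarz inequality,
\[
|\inner{\eps,Ah}_n|\le\nu\norm h_1+\norm h_w\Big(\sum_{j:|Z_j|>\nu}w_j^{-2}Z_j^2\Big)^{1/2}.
\]
The indices $j\le N$ contribute at most $CN/n$ to the expectation of the sum. The indices $N<j\le N^3$ contribute at most $C\nu^{-2}(N^{1-1/b}/n^2+N^3/n^3)\le CN/n$. The probability that some $j>N^3$ occurs in the sum is at most
\[
\nu^{-4}\sum_{j>N^3}\EE Z_j^4\le C\big(N^{3-4/b}+N^{1-2/b}\big)\le C/N .
\]
This proves \eqref{eq:linear}. For the last claim, repeat the proof of Theorem~\ref{thm:upper} with $\tau=t\theta_0\le1/(1+\beta)$.
\end{proof}

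\subsection{Sobolev Kernels with Uniform Design}

Let $\mu$ be uniform on the circle $\RR/\mathbb Z$, and let $\HH$ be the Sobolev space of order $a\in(1/2,1)$. Assumption~\ref{a:K} holds with $b=1/(2a)$. Let $S$ be the synthesis operator of the $\HH$-orthonormal trigonometric basis, as in \cite[Section~6.4]{ABHR}. Then $\norm{Sf}_\HH=\norm f_2$ and $\norm{Sf}_\mu=\norm f_w$, with $w_j\asymp j^{-a}$. Put
\[
\theta_S=\frac12+\frac{1-b^2}{2b}.
\]
The inequality $\theta_S<\theta_0$ holds for small $r$ whenever $2b^3+b^2>b+1$, and in particular whenever $a\le3/5$.

\begin{proposition}\label{prop:sob}
Let $\theta_S<\theta_0$ and $L>1$, and let the noise be standard Gaussian and independent of the design. There are $A$ and $\fp$ satisfying Assumptions~\ref{a:A} and~\ref{a:S}, with this $L$ and some $L_A$, such that for every $\theta\in(\theta_S,\theta_0)$, with high probability,
\[
\inf_{\la>0}\norm{\fz-\fp}_1\ge cn^{-(1-t)\theta}.
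\]
\end{proposition}

\begin{proof}
\emph{Construction.} Take $\fp=f^\circ$, and let $N=2^k$, $I_k$ and $m_k$ be as before. Divide the circle into $D=\lceil N^{1+b}k^4\rceil$ equal cells. On each cell take the trapezoid function that vanishes at its ends and equals one on its middle half. Let $\GG_k$ consist of the signed sums of at most $m_k$ distinct trapezoids. For large $k$ it has at most $e^{N/20}$ elements. Interpolation between $L^2$ and $H^1$ gives
\[
\norm g_\mu\le\sqrt{m_k/D},\qquad\norm g_\HH\le C\varrho_k,\qquad\text{where }\varrho_k:=D^a\sqrt{m_k/D}\ge1 .
\]
The map $B_k$ of Lemma~\ref{lem:plant} thus satisfies $\norm{B_k(f)-B_k(f')}_\HH\le C\norm{(f-f')_{I_k}}_1$. Its Lipschitz constant from $\norm\cdot_w$ to $\norm\cdot_\mu$ is at most $CD^{-a}N^{a+1/2}\le Ck^{-2}$. So $A=S+\sum_{k\ge k_0}B_k$ satisfies Assumption~\ref{a:A} for large $k_0$, and Lemma~\ref{lem:source} applies. Only finitely many $B_k$ are nonzero on a bounded set, so minimizers exist by weak-$*$ compactness.

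Let $h=\fz-f^\circ$ and $\Lambda=n^{-\theta}$. We may assume $\norm h_1\le\min\{1/8,1/(4\kappa)\}$. Then $A(\fz)=S\fz$ and $|Sh|\le1/4$ everywhere.

\emph{Small $\la$.} Take the smallest $k$ with $m_k\ge n$. Then $N=n^{1+o(1)}$ and $\varrho_k=n^{\theta_S+o(1)}$. Since $n=o(D)$, with high probability at least $n/10$ observations are alone in their cell, lie in its middle half, and have $|\eps_i|\ge1$. Let $g\in\GG_k$ use exactly these cells, with the signs of the $\eps_i$. Adding $g$ to the prediction lowers each of these squared residuals by at least $1/2$ and leaves the others unchanged. Next,
\[
\norm{Sv_g}_\mu^2=n^{-b+o(1)},\qquad \norm{Sv_g}_\HH^2=n^{2\theta_S-1+o(1)} .
\]
Lemma~\ref{lem:iso} with $\tau=\theta_S$ therefore gives $\norm{Sv_g}_n=o(1)$. The average of the two values $J_\la(\fz\pm v_g)-J_\la(\fz)$ is thus at most $\la\varrho_k+o(1)-1/20$. For $\la\le\Lambda$ this is negative, a contradiction.

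\emph{Large $\la$.} Let $\la\ge\Lambda$ and $u^2=\Lambda^{-t}$. Since $\varphi_0(t\theta)>\theta$, it follows from \eqref{eq:linear} and Lemma~\ref{lem:iso} that, uniformly in $h'\in\ell^1$,
\[
2|\inner{\eps,Sh'}_n|\le\tfrac12\Lambda\norm{h'}_1+\norm{Sh'}_n^2+o_\PP(\Lambda^{2-t}).
\]
Taking $h'=h$ gives
\[
J_\la(\fz)-J_\la(f^\circ)\ge-\tfrac32\la\norm h_1-o_\PP(\Lambda^{2-t}).
\]
Now take $h'=-f^\circ_{I_k}$, where $2^k$ is the smallest power of two above $C_1\Lambda^{-t\beta}$. Then $\norm{h'}_1\asymp\Lambda^{1-t}$. For large $C_1$, Lemma~\ref{lem:iso} gives $\norm{Sh'}_n^2\le2\norm{h'}_w^2+u^{-2}\norm{h'}_2^2\le\Lambda\norm{h'}_1/8$. Hence
\[
J_\la(f^\circ+h')-J_\la(f^\circ)\le-\tfrac14\la\norm{h'}_1+o_\PP(\Lambda^{2-t}).
\]
Since $J_\la(\fz)\le J_\la(f^\circ+h')$, we conclude that $\norm h_1\ge c\Lambda^{1-t}$.
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{Role of the moments.}
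In \eqref{eq:alpha}, $q_r$ is the number of moments that the estimator needs in order to be optimal, and $q_b$ is the number that it can use when the operator is nonlinear. Since $\min\{q_b,2(1+b)\}\le2+\sqrt2$, noise with $2+\sqrt2$ moments always gives the same worst-case exponent as bounded noise. Finite variance is never enough for optimality, because $q_r>2$.

\paragraph{An abrupt transition.}
In the case $p_*=q_b$, the proof of Theorem~\ref{thm:lower} also works with $\varrho_k=2^{k/4}$. The error then decays polynomially for $\la$ slightly above $n^{-1+1/q_b}$ and grows polynomially for $\la$ slightly below it. The proof works with $\varrho_k=1/k$ as well. So restricting the minimization to a fixed ball around $\fp$ does not remove the loss.

\paragraph{What remains open.}
Our upper and lower bounds differ by a power of $\log n$, and the rates for \eqref{eq:est} are proved in probability. The counterexamples are Lipschitz, as the assumptions require, but have no further uniform smoothness. We do not know whether a Lipschitz derivative restores optimality. We also do not claim that $\theta_S$ is the exact exponent for Sobolev kernels, or that the tournament can be computed efficiently.

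\section{Conclusion}

Under the structural assumptions of \cite{ABHR}, the exponent of $\ell^1$-regularized least squares can be raised from $r/(1+b-br)$ to the value $\alpha$ in \eqref{eq:alpha}, and no choice of the regularization parameter raises it further. For light-tailed noise this is the minimax exponent whenever $b\le1/\sqrt2$. In the region \eqref{eq:region}, an arbitrarily small Lipschitz perturbation of a linear operator makes a different estimator necessary.

\appendix

\section{Decay of the Weights and Entropy}

The assumptions contain no explicit decay condition on the weights, but they imply one.

\begin{lemma}\label{lem:entropy}
Under Assumptions~\ref{a:K} and~\ref{a:A}, we have $w_j^2\le Cj^{-1/b}$. For every $v>0$, the unit ball of $\ell^1$ is a union of at most $\exp(Cv^{2\beta})$ sets of $w$-diameter at most $1/v$.
\end{lemma}

\begin{proof}
Write $s_k(\cdot)$ for singular values and $S_\mu:\HH\to L^2$ for the inclusion. If $\gamma=s_k(S_\mu)^2>0$, then $\mathcal N(\gamma)\ge k/2$. Hence $s_k(S_\mu)^2\le Ck^{-1/b}$.

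Near an interior point of $\DD(A)$, vary only the first $2k-1$ coordinates. By Rademacher's theorem for maps into a Hilbert space, this restriction of $A$ has a derivative $Q:\RR^{2k-1}\to\HH$ at some point. Assumption~\ref{a:A} gives $\norm{Qe_j}_\HH\le L_A$ and $\norm{Qh}_\mu\ge L^{-1}w_{2k-1}\norm h_2$. The first bound implies $k\,s_k(Q)^2\le\norm Q_{HS}^2\le2kL_A^2$. Therefore
\[
L^{-1}w_{2k-1}\le s_{2k-1}(S_\mu Q)\le s_k(S_\mu)\,s_k(Q)\le Ck^{-1/(2b)} .
\]
By a theorem of Carl \cite{Carl}, a diagonal operator from $\ell^1$ to $\ell^2$ with entries $O(j^{-a})$, $a>0$, has dyadic entropy numbers $O(k^{-a-1/2})$. For $a=1/(2b)$ we have $a+1/2=1/(2\beta)$, which gives the second claim.
\end{proof}

\section{Probabilistic Upper Bounds}

We begin with the standard comparison of empirical and population norms.

\begin{lemma}\label{lem:iso}
Let Assumption~\ref{a:K} hold, and let $u^2=n^\tau$ with $0<\tau<1$. For large $n$, with probability at least $1-2/n$,
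\[
\big|\norm g_n^2-\norm g_\mu^2\big|\le\tfrac12\big(\norm g_\mu^2+u^{-2}\norm g_\HH^2\big)\qquad\text{for all }g\in\HH .
\]
\end{lemma}

\begin{proof}
We use the operator Bernstein inequality in the form of \cite[Theorem~27]{FS}. Let $Y_i$ be i.i.d.\ self-adjoint Hilbert--Schmidt operators with $\norm{Y_i}\le U$ and $\EE Y_i^2\preceq V$, where $V$ has finite trace. Put $l=\log(2e\tr V/\norm V)$. Then for $y\ge1$, with probability at least $1-2e^{-y}$,
\[
\Big\|\frac1n\sum_iY_i-\EE Y_1\Big\|\le\frac{4yUl}{3n}+\sqrt{\frac{2y\norm Vl}n}.
\]
Let $T=T_\mu+u^{-2}I$ and $Y_i=T^{-1/2}K_{x_i}K_{x_i}^*T^{-1/2}$. We may take $U=\kappa^2u^2$ and $V=U(T^{-1}T_\mu+P)$, where $P$ is any orthogonal projection of rank one. Then $U\le\norm V\le2U$ and $l\le C\log n$. For $y=\log n$ the bound tends to zero, which proves the claim.
\end{proof}

The next inequality produces the exact exponent. Truncation and the scalar Bernstein inequality would give $N^{1-1/p}$ in its second term. We gain a factor $\sqrt N$ by splitting the spectrum of the empirical covariance, a device from the theory of local Rademacher complexities \cite{BBM}.

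\begin{lemma}\label{lem:max}
Let $X_1,\dots,X_n$ be i.i.d.\ centered vectors in a separable Hilbert space, with $\EE\inner{X_1,g}^2\le\varsigma^2\norm g^2$ for all $g$. Let $\GG$ be a subset of the unit ball with at most $e^N$ elements, where $N\in\NN$. For $2\le p\le4$,
\[
\EE\max_{g\in\GG}\Big|\sum_i\inner{X_i,g}\Big|\le6\varsigma\sqrt{nN}+9N^{1/2-1/p}\big(n\EE\norm{X_1}^p\big)^{1/p}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma=\sum_iX_i\otimes X_i$. Let $P$ project onto $N$ leading eigenvectors of $\Gamma$, or onto its range if that has smaller dimension. Put $\Xi=\tr(P\Gamma)$, and let $Z=\sum_i\epsilon_iX_i$ with independent random signs $\epsilon_i$.

Condition on the $X_i$. Then $\EE\norm{PZ}^2=\Xi$. Each $\inner{Z,(I-P)g}$ is sub-Gaussian with variance proxy at most $\norm{(I-P)\Gamma}\le\Xi/N$. The expected maximum of their absolute values is therefore at most $(2\log(2e^N)\,\Xi/N)^{1/2}\le2\sqrt\Xi$. By symmetrization, the left side of the claim is at most $6\sqrt{\EE\Xi}$.

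Define $M$ by $NM^p=n\EE\norm{X_1}^p$. Write $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ collects the terms with $\norm{X_i}\le M$. Then
\[
\Xi\le N\norm{\EE\Gamma'}+\sqrt N\norm{\Gamma'-\EE\Gamma'}_{HS}+\tr\Gamma''.
\]
Here $\norm{\EE\Gamma'}\le n\varsigma^2$. Moreover,
\[
\EE\norm{\Gamma'-\EE\Gamma'}_{HS}^2\le M^{4-p}n\EE\norm{X_1}^p=NM^4,\qquad
\EE\tr\Gamma''\le M^{2-p}n\EE\norm{X_1}^p=NM^2 .
\]
Thus $\EE\Xi\le Nn\varsigma^2+2NM^2$, and the claim follows.
\end{proof}

\begin{proposition}\label{prop:noise}
Under Assumptions~\ref{a:K}--\ref{a:N}, the bound \eqref{eq:W} holds.
\end{proposition}

\begin{proof}
\emph{Normalization.} For each $f$ in the definition of $W_u$, round the denominator up to a power of two, and call the result $\varrho(f)$. It takes $O(\log n)$ values. Let $\GG=\{g_f/\varrho(f)\}$, so that $W_u\le2\sup_{g\in\GG}|\inner{\eps,g}_n|$. Every $g\in\GG$ has $\norm g_\HH\le L_A$ and $\norm g_\mu\le1/u$.

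Apply Lemma~\ref{lem:entropy} and the upper bound in Assumption~\ref{a:A} for each value of $\varrho(f)$. For $v\ge u$, this gives a $(1/v)$-net of $\GG$ for $\norm\cdot_\mu$, contained in $\GG$, whose cardinality has logarithm at most
\[
Cv^{2\beta}+\log(C\log n)\le Cv^{2\beta}.
\]
Let $\pi_vg$ be a point of this net within $1/v$ of $g$, for $v\in\{u,2u,4u,\dots\}$. We may take $\pi_ug=0$.

\emph{One level of the chain.} Put $Q_v=(I+v^2T_\mu)^{-1/2}$ and $X_i=Q_vK_{x_i}\eps_i$. Every $g'\in\HH$ satisfies
\[
\inner{\eps,g'}_n=\frac1n\sum_i\inner{X_i,Q_v^{-1}g'}_\HH,\qquad \norm{Q_v^{-1}g'}_\HH^2=\norm{g'}_\HH^2+v^2\norm{g'}_\mu^2 .
\]
The last norm is bounded by a constant for the links $g'=\pi_{2v}g-\pi_vg$ and for the remainders $g'=g-\pi_vg$. By Assumptions~\ref{a:K} and~\ref{a:N} and by \eqref{eq:ident}, for $2\le p'\le q$,
\begin{align*}
\EE\inner{X_1,g}_\HH^2&\le\sigma^2\norm{Q_vg}_\mu^2\le\sigma^2v^{-2}\norm g_\HH^2,\\
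\EE\norm{X_1}_\HH^{p'}&\le\sigma^{p'}\kappa^{p'-2}\tr(Q_v^2T_\mu)=\sigma^{p'}\kappa^{p'-2}v^{-2}\mathcal N(v^{-2})\le Cv^{-\beta(q_b-2)} .
\end{align*}
The second bound with $p'=2$ shows that the expected supremum over the remainders tends to zero as $v\to\infty$. There are at most $\exp(Cv^{2\beta})$ links at level $v$. By Lemma~\ref{lem:max}, for any $2\le p'\le\min\{q,4\}$, their expected maximum is at most
\begin{equation}\label{eq:level}
C\big(n^{-1/2}v^{\beta-1}+n^{-1+1/p'}v^{\beta(1-q_b/p')}\big).
\end{equation}

\emph{Summation.} The first terms in \eqref{eq:level} sum to at most $Cn^{-\varphi_0(\tau)}$. If $p<q_b$, take $p'=p$ at every level. The second terms then form a geometric series with sum at most $Cn^{-\varphi_p(\tau)}$.

If $p=q_b$, put $v_*=n^{1/(\beta q_b)}$ and rewrite the second term as
\[
n^{-1+1/q_b}\,(v/v_*)^{\beta(1-q_b/p')}.
\]
Take $p'=2$ for $v>v_*$, and $p'=\min\{q,4\}$ for $v\le v_*$. If $q>q_b$, the terms decay geometrically on both sides of $v_*$. If $q=q_b$, the $O(\log n)$ terms with $v\le v_*$ are equal. In both cases the sum is at most $C\omega_nn^{-1+1/q_b}=C\omega_nn^{-\varphi_p(\tau)}$.
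\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{ABHR} Abhishake, T.~A. Bubba, T.~Helin and L.~Ratti. Statistical inverse learning and $\ell^1$-regularization. arXiv:2607.07468, 2026.

\bibitem{BBM} P.~L. Bartlett, O.~Bousquet and S.~Mendelson. Local Rademacher complexities. \emph{Ann. Statist.} 33, 2005.

\bibitem{BiMa} L.~Birg\'e and P.~Massart. Rates of convergence for minimum contrast estimators. \emph{Probab. Theory Related Fields} 97, 1993.

\bibitem{BM} G.~Blanchard and N.~M\"ucke. Optimal rates for regularization of statistical inverse learning problems. \emph{Found. Comput. Math.} 18, 2018.

\bibitem{CDV} A.~Caponnetto and E.~De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 2007.

\bibitem{Carl} B.~Carl. Entropy numbers of diagonal operators with an application to eigenvalue problems. \emph{J. Approx. Theory} 32, 1981.

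\bibitem{Donoho} D.~L. Donoho. Nonlinear solution of linear inverse problems by wavelet--vaguelette decomposition. \emph{Appl. Comput. Harmon. Anal.} 2, 1995.

\bibitem{FS} S.~Fischer and I.~Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. \emph{J. Mach. Learn. Res.} 21, 2020.

\bibitem{HW} Q.~Han and J.~A. Wellner. Convergence rates of least squares regression estimators with heavy-tailed errors. \emph{Ann. Statist.} 47, 2019.

\bibitem{HM} T.~Hohage and P.~Miller. Optimal convergence rates for sparsity promoting wavelet-regularization in Besov spaces. \emph{Inverse Problems} 35, 2019.

\bibitem{KP} A.~K. Kuchibhotla and R.~K. Patra. On least squares estimation under heteroscedastic and heavy-tailed errors. \emph{Ann. Statist.} 50, 2022.

\bibitem{KRG} G.~Kur, A.~Rakhlin and A.~Guntuboyina. On suboptimality of least squares with application to estimation of convex bodies. arXiv:2006.04046, 2020.

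\bibitem{Loubes} J.-M. Loubes. $\ell^1$ penalty for ill-posed inverse problems. arXiv:0709.2606, 2007.

\bibitem{LM} G.~Lugosi and S.~Mendelson. Risk minimization by median-of-means tournaments. \emph{J. Eur. Math. Soc.} 22, 2020.

\bibitem{MH} P.~Miller and T.~Hohage. Maximal spaces for approximation rates in $\ell^1$-regularization. \emph{Numer. Math.} 149, 2021.

\bibitem{RBM} A.~Rastogi, G.~Blanchard and P.~Math\'e. Convergence analysis of Tikhonov regularization for non-linear statistical inverse problems. \emph{Electron. J. Stat.} 14, 2020.

\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{VZ} T.~Va\v{s}kevi\v{c}ius and N.~Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. arXiv:2009.09304, 2020.

\end{thebibliography}
\end{document}
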